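# ON THE HAUSDORFF DISTANCE BETWEEN A SMOOTH PLANAR CONVEX SET AND THE CONVEX HULL OF A SAMPLED BROWNIAN TRACK

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar convex set $K$, of area $\pi$ and with smooth, positively curved boundary, is estimated by the convex hull of $n$ equally spaced observations of a stationary reflected Brownian motion over a time $T=o(n)$. Let $\Delta_n$ be the Hausdorff error and let $\beta=\lim (\log n)/(3\sqrt T)$. For every $\beta<1$ we prove that the largest directional error, normalized direction by direction, converges to a Gumbel law shifted by the logarithm of a Gaussian multiplicative chaos on $\partial K$. For the disc this gives the limit law of $\Delta_n$ explicitly, as a convolution of two Gumbel laws and a normal law. If $0<\beta<1$ and the curvature has $k$ global maxima, all non-degenerate, the limit of $\Delta_n$ is instead the maximum of $k$ independent normal variables. For $\beta\ge1$ we determine only the logarithmic order of $\Delta_n$.

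*Keywords:* Convex hull; Hausdorff metric; reflected Brownian motion; home range; extreme value theory; Gaussian multiplicative chaos; moving boundary

AMS 2020 Subject Classification: Primary 60D05; Secondary 60G70, 60J65

## 1. Introduction

The home range of an animal is often estimated by the convex hull $K_n$ of $n$ recorded positions, or *fixes*. With this application in mind, Bräker, Hsing and Bingham (1998) studied the Hausdorff distance $\Delta_n$ between a planar convex set $K$ and the hull of $n$ independent points. For smooth $K$ and uniform points they found a Gumbel limit, centred at order $(\log n/n)^{2/3}$.

Fixes on one animal are not independent, and the effect of this is a long-standing concern in ecology (Swihart and Slade (1985), Noonan *et al.* (2019)). It is natural to ask how long the animal must be followed for the Gumbel law to apply, and what replaces that law on a shorter track.

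We study these questions for reflected Brownian motion, observed at $n$ equally spaced times over a period $T=o(n)$, in a smooth, positively curved $K$ of area $\pi$. For the disc the answer is as follows.

| Length of track | Behaviour of $\Delta_n$ |
|---|---|
| $T\gg\log^3n$ | Gumbel limit, with the constants for independent points |
| $\log^2n\ll T=O(\log^3n)$ | Gumbel limit, with a different centring |
| $T\sim(\log n)^2/(9\beta^2)$, $0<\beta<1$ | An explicit limit which is not Gumbel |
| $1\ll T\le(1+o(1))(\log n)^2/9$ | $\log\Delta_n\sim-2\sqrt T$ |

Thus a track of polylogarithmic duration is worth $n$ independent points. In the third regime, random variation in the time spent near different parts of the boundary survives in the limit. There the disc and the ellipse have limit laws of different types, whereas for independent points both are Gumbel. We obtain no limit law in the fourth regime.

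For independent points, rates for $\Delta_n$ were given by Bárány (1989) and Dümbgen and Walther (1996). Recent limit theorems for points on the boundary are in Prochno *et al.* (2024) and Sonnleitner (2025). Cholaquidis *et al.* (2016) introduced reflected Brownian motion into set estimation, proving consistency and upper bounds on rates. De Bruyne *et al.* (2022) studied the mean perimeter of the hull of the continuous path in a disc. We know of no earlier limit law for the Hausdorff error of a sampled track.

The closest phenomena occur in planar covering problems (Dembo *et al.* (2004), Dembo, Rosen and Zeitouni (2026)). In particular, Abe and Biskup (2022) showed by an isomorphism theorem that the points avoided by a planar random walk are distributed according to a multiplicative chaos; see also Jego (2020).

Our argument works instead with the principal eigenvalue of the killed chain, expanded in the spirit of the small-hole asymptotics of Ward *et al.* (1993). We truncate second moments as in Berestycki (2017), and recognize the chaos by its behaviour under Gaussian shifts, as in Shamov (2016). Counting runs of exceedances on a grid of directions follows Bräker *et al.* (1998).

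Section 2 states the main result, Theorem 1, and works out the disc. Section 3 states Theorems 2 and 3, on isolated maxima of curvature and on short tracks. Theorem 1 is proved in Section 4 and the other two in Section 5.

## 2. Asymptotic distribution of $\Delta_n$ – moving boundaries and the disc

Throughout, $K\subset\mathbb R^2$ is compact and convex, with area $\pi$ and a $C^\infty$ boundary of positive curvature. Let $\boldsymbol c(s)$ parameterize $\partial K$ by arc length, with inward unit normal $\boldsymbol e(s)$ and curvature $\kappa(s)$. Let $m$ be the uniform probability on $K$. Densities, norms and inner products refer to $m$.

Let $B$ be stationary, normally reflected Brownian motion in $K$ with generator $\nabla^2$. The fixes are
$$X_i=B(i\tau),\quad 1\le i\le n,\qquad T=n\tau .$$
For a general area $|K|$ and generator $D\nabla^2$, rescaling makes $T$ equal to $\pi D/|K|$ times the duration. Limits are taken along any sequence of pairs $(n,\tau)$ with $n\to\infty$. Put
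$$\delta_n(s)=\min_i\,(X_i-\boldsymbol c(s))\cdot\boldsymbol e(s),\qquad\text{so that}\qquad \Delta_n=\max_s\delta_n(s).$$
Our main assumption is
$$\tau\to0,\qquad \beta_n:=\frac{\log n}{3\sqrt T}\to\beta\in[0,1).\tag{$*$}$$

Let $p_t$ be the transition density of $B$, and let $G(x,y)=\int_0^\infty(p_t(x,y)-1)\,dt$. If $F$ maps $K$ conformally onto the closed unit disc, then $F$ is a smooth diffeomorphism and
$$G(x,y)=-\tfrac12\log|F(x)-F(y)|-\tfrac12\log|1-F(x)\overline{F(y)}|+\omega(x)+\omega(y).\tag{1}$$
Here $\omega$ is smooth, with $\nabla^2\omega=1$ and outward normal derivative $|F'|/2$, and its additive constant is fixed by $G1=0$. The regular part of $G$ on the boundary is
$$H(s)=2\omega(\boldsymbol c(s))-\log|F'(\boldsymbol c(s))|.$$

Let $Y$ be the centred Gaussian field with covariance $2G$. Its boundary chaos is
$$M_\beta(ds)=\lim_{\epsilon\to0}\exp\{\beta Y_\epsilon(s)-\tfrac12\beta^2\,\mathbb EY_\epsilon(s)^2\}\,ds,$$
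where $Y_\epsilon$ is a mollification of $Y$ along $\partial K$. For $\beta<1$ this limit exists in probability and has mean $ds$. Almost surely it is non-zero and has no atoms (Kahane (1985), Rhodes and Vargas (2014), Berestycki (2017)).

The Cameron–Martin formula for the chaos gives, for bounded $v$ and bounded $f_1,\dots,f_k\ge0$ with disjoint closed supports,
$$\mathbb E\Big[e^{Y(v)}\prod_iM_\beta(f_i)\Big]=\int e^{\mathcal I(s_1,\dots,s_k;v)}\prod_if_i(s_i)\,ds_i,\tag{2}$$
where
$$\mathcal I(s_1,\dots,s_k;v)=\beta^2\sum_{i\ne j}G(\boldsymbol c(s_i),\boldsymbol c(s_j))+2\beta\sum_iGv(\boldsymbol c(s_i))+\langle v,Gv\rangle .$$

The norming functions are defined by
$$w_n(s)=\Big(\frac{\pi\log n}{2\kappa(s)(1-\beta_n^2)n}\Big)^{1/3},\qquad \nu_n(s)=\log\frac{(1-\beta_n^2)\log n}{4w_n(s)},$$
$$\frac1{\mu_n(s)}=\frac1{\nu_n(s)}-\frac1T\Big(\log\frac1{2w_n(s)}+\frac74+H(s)\Big),$$
$$b_n(s)=\frac{\kappa(s)}2\Big(\frac{3\pi\mu_n(s)}{2\kappa(s)n}\Big)^{2/3},\qquad a_n(s)=\frac{2b_n(s)}{(1-\beta_n^2)\log n}.$$

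**Theorem 1.** *Under $(*)$, for every $x\in\mathbb R$,*
$$\mathbb P\{\delta_n(s)\le a_n(s)x+b_n(s)\text{ for all }s\}\to\mathbb E\exp\{-e^{-x}M_\beta(\partial K)\}.$$

**Remark.** Setting $T=\infty$ gives functions $a_n^\infty,b_n^\infty$ equivalent to those of Bräker *et al.* (1998, Theorem 2) for uniform points, except that they absorb the perimeter into the centring. To first order, $b_n$ is $b_n^\infty$ with $n$ replaced by the effective sample size $(1-\beta^2)n$.

Moreover $\mu_n-\nu_n\sim(\log n)^3/(27(1-\beta^2)T)$. Hence $(b_n-b_n^\infty)/a_n^\infty\to1/(27t)$ when $T/\log^3n\to t\in[0,\infty]$. So, under $(*)$, the moving-boundary law for independent points holds unchanged if and only if $T/\log^3n\to\infty$.

**Example 1.** For the unit disc, $G(x,y)=-\log|x-y|+\frac18$ on $\partial K$. Thus $H=\frac18$, and $a_n,b_n$ do not depend on $s$. On the circle, $Y$ is the field with covariance $-2\log|x-y|$ plus an independent normal constant of variance $\frac14$.

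By the formula of Fyodorov and Bouchaud (2008), proved by Remy (2020, Theorem 1.1, with $\gamma=2\beta$), the chaos of the former field has total mass distributed as $2\pi\mathcal Z^{-\beta^2}/\Gamma(1-\beta^2)$, where $\mathcal Z$ is standard exponential. Therefore, under $(*)$,
$$\frac{\Delta_n-b_n}{a_n}\xrightarrow{d}\Lambda+\beta^2\Lambda'+\frac\beta2N+\log\frac{2\pi}{\Gamma(1-\beta^2)}-\frac{\beta^2}8 .$$
Here $\Lambda,\Lambda'$ are standard Gumbel, $N$ is standard normal, and the three are independent.

## 3. Asymptotic distribution of $\Delta_n$ – isolated maxima of curvature

When the curvature has isolated maxima, only shrinking arcs around them contribute to $\Delta_n$. The time spent near such an arc fluctuates enough to mask the Gumbel term.

**Theorem 2.** *Assume $(*)$ with $\beta>0$. Suppose that $\kappa$ attains its maximum exactly at $s_1^*,\dots,s_k^*$, and that $\kappa''(s_i^*)<0$ for each $i$. Then*
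$$\frac1{\beta\sqrt{\log\log n}}\Big(\frac{\Delta_n-b_n(s_1^*)}{a_n(s_1^*)}+\frac{1+\beta_n^2}2\log\log n\Big)\xrightarrow{d}\max(N_1,\dots,N_k),$$
*where the $N_i$ are independent standard normal variables.*

**Example 2.** For an ellipse other than a disc, $k=2$. The limit does not depend on the eccentricity.

**Short tracks.** The restriction $\beta<1$ marks a real change of behaviour. Beyond it, further fixes do not improve the logarithmic order of the error.

**Theorem 3.** *If $\tau\to0$, $T\to\infty$ and $\liminf\beta_n\ge1$, then $(\log\Delta_n)/\sqrt T\to-2$ in probability.*

## 4. Proof of Theorem 1

Call a set *empty* if it contains no fix. Then $\delta_n(s)>h$ exactly when the cap
$$A(s,h)=\{y\in K:(y-\boldsymbol c(s))\cdot\boldsymbol e(s)\le h\}$$
is empty. Proposition 1 below gives the probability that several separated caps are empty, jointly with the occupation field. Proposition 2 controls nearby caps. Proposition 3 deduces that the empty caps form, in the limit, a Poisson process given $Y$.

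We use a setting that serves all three theorems. It involves a length $w\to0$ and a time $R$. With $L=\log(1/w)$, assume
$$\tau\to0,\qquad T/R\asymp L,\qquad \sqrt T/R\to\beta\in[0,1),\qquad \tau=O(Rw^3).\tag{3}$$
Positive constants $c,C$ may change from line to line, and all estimates are uniform in the positions of the sets involved. By (3), $R\ge cL$ and $T\asymp RL$. Changing $R$ by $O(R/L)$ changes $T/R$ by $O(1)$.

A *patch at $s$* is a Borel set $A$ with $A(s,cw^2)\subset A\subset A(s,Cw^2)$. A *probe* $D(s,r)$ is the disc with centre $\boldsymbol c(s)+2r\boldsymbol e(s)$ and radius $r/2$, where $r\ge w$ is below a small constant depending on $K$. For a patch or probe $E$ put
$$u_E=1_E/m(E),\qquad \ell_E(x)=-\log(|x-\boldsymbol c(s)|+r),$$
with $r=w$ for a patch. For a patch, also put $\rho(A)=\tau/m(A)$.

Let $P$ be the transition operator of the chain $(X_i)$, and let $G^\tau=\tau\sum_{i\ge1}(p_{i\tau}-1)$. This is a non-negative definite operator with $G^\tau1=0$. On functions of mean zero,
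$$G^\tau=\tau(I-P)^{-1}P,\qquad \tau+G^\tau=\tau(I-P)^{-1}.\tag{4}$$

**Lemma 1.** (a) *We have $G^\tau\ge-C$ and $|G^\tau-G|(x,y)\le C\log(1+\tau/|x-y|^2)$. In particular, $\sup_x\|G^\tau(x,\cdot)\|_2\le C$.*

(b) *For a patch or probe $E$, uniformly on $K$,*
$$Gu_E=\ell_E+O(1),\qquad G^\tau u_E=Gu_E+o(R/L).$$

(c) *If $A=A(s,h)$ with $h\asymp w^2$, and $\tilde w=\sqrt{2h/\kappa(s)}$, then*
$$m(A)=\frac{2\kappa(s)\tilde w^3}{3\pi}(1+O(w)),\qquad\langle u_A,Gu_A\rangle=\log\frac1{2\tilde w}+\frac74+H(s)+o(1).$$

*Proof.* The standard Neumann heat kernel bounds (Davies 1989, 1997) are
$$p_t+t|\partial_tp_t|\le Ct^{-1}e^{-c|x-y|^2/t}\quad(t\le1),\qquad |p_t-1|+|\partial_tp_t|\le Ce^{-ct}\quad(t\ge1).$$
Part (a) follows from these, from $p_t\ge0$, and from
$$|G^\tau-G|\le\tau p_\tau+\int_0^\tau p_t\,dt+\tau\int_\tau^\infty|\partial_tp_t|\,dt.$$

The identity $|1-a\bar b|^2=|a-b|^2+(1-|a|^2)(1-|b|^2)$ and (1) give
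$$G(x,y)=-\tfrac12\log|x-y|-\tfrac12\log(|x-y|+\operatorname{dist}(y,\partial K))+O(1).$$
The set $E$ lies within $O(r)$ of $\boldsymbol c(s)$, and under $u_E$ the tangential coordinate has density $O(1/r)$. This proves the first half of (b). With (a), it also gives $|G^\tau u_E-Gu_E|\le C\min(\sqrt\tau/w,L)$. If $R\le L^3$, then $\sqrt\tau/w\to0$ by (3). Otherwise $L=o(R/L)$. This proves (b).

The area in (c) comes from the osculating parabola. For $x,y\in A$ with tangential coordinates $x_1,y_1$, the same identity gives
$$G(x,y)=-\log|x_1-y_1|+H(s)+O\big(w+\log(1+Cw^2/|x_1-y_1|)\big).$$
The density of $x_1/\tilde w$ converges boundedly to $\frac34(1-t^2)$ on $[-1,1]$. The density of $|x_1-y_1|/(2\tilde w)$ therefore converges boundedly to $\frac{12}5(1-5t^2+5t^3-t^5)$ on $[0,1]$. Against this, $-\log t$ has integral $7/4$. ∎

Let $R(A)=\tau\,\mathbb E\min\{i\ge1:X_i\in A\}$ be the mean waiting time for a fix in $A$.

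**Lemma 2.** *Each patch $A$ carries a probability density $g_A$ with $\tau g_A+G^\tau g_A=R(A)$ on $A$. Moreover,*
$$R(A)=\rho(A)+L+O(R/L).\tag{5}$$
*If $\rho(A)\ge cR$, then*
$$R(A)=\rho(A)+\langle u_A,Gu_A\rangle+o(R/L).\tag{6}$$

*Proof.* Let $\psi(x)$ be the mean number of steps needed to reach $A$ from $x$, with $\psi=0$ on $A$. Put $g=1_A(1+P\psi)$. Then $(I-P)\psi=1-g$, so $m(g)=1$. By (4), $\tau g+G^\tau g=\tau(1+m(\psi)-\psi)$, which equals $R(A)$ on $A$.

Pairing with $u=u_A$ gives $R(A)=\rho(A)+\langle g,G^\tau u\rangle$, and (5) follows from Lemma 1(b).

Next, since $(\tau+G^\tau)g$ and $u$ are constant on $A$,
$$Q:=\langle g-u,(\tau+G^\tau)(g-u)\rangle=-\langle g-u,G^\tau u\rangle .$$
The oscillation of $G^\tau u$ on $A$ is $O(R/L)$. Hence
$$0\le Q\le C(R/L)\|g-u\|_1\le C(R/L)\sqrt{Q/\rho(A)}.$$
If $\rho(A)\ge cR$, this gives $Q=O(R/L^2)$ and so (6). ∎

For bounded $W\le1$, not almost everywhere equal to 1, put
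$$\Pi(W)=\mathbb E\prod_{i=1}^n(1-W(X_i))=\langle1,(P^{1/2}(1-W)P^{1/2})^n1\rangle .$$
The operator here is compact, non-negative definite and positivity preserving. Write its top eigenvalue as $1-\tau\lambda_W$. Applying $P^{1/2}$ to a non-negative top eigenfunction gives a bounded $\Phi>0$ with
$$P((1-W)\Phi)=(1-\tau\lambda_W)\Phi,\qquad m(\Phi)=1.$$
The spectral theorem gives
$$\frac{(1-\tau\lambda_W)^{n+1}}{\langle\Phi,(1-W)\Phi\rangle}\le\Pi(W)\le(1-\tau\lambda_W)^n.\tag{7}$$

**Lemma 3.** *There is $c_0>0$ with the following property. Let $\sigma$ be bounded, with $\lambda=m(\sigma)\in[-c_0,c_0]$. Then*
$$P(\phi-\tau\sigma)=(1-\tau\lambda)\phi,\qquad m(\phi)=1\tag{8}$$
*has a unique solution in $L^2$. It satisfies $\|\phi-1\|_2\le C\|\sigma\|_1$ and, uniformly on $K$,*
$$(1-\tau\lambda)(\phi-1)=-G^\tau\sigma+O(|\lambda|\,\|\sigma\|_1).\tag{9}$$
*If in addition $\phi>0$ and $\tau\sigma\le W\phi$, then $\Pi(W)\le e^{-T\lambda}$.*

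*Proof.* By (4), equation (8) is equivalent to
$$(1-\tau\lambda-\lambda G^\tau)(\phi-1)=-G^\tau\sigma.$$
By Lemma 1(a), $G^\tau$ is uniformly bounded from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$. This gives all but the last assertion. For that, pair $P((1-W)\phi)\le(1-\tau\lambda)\phi$ with $(1-W)\Phi$ to get $\lambda_W\ge\lambda$, and use (7). ∎

Define the occupation field and a separation scale by
$$Y_n(v)=\sqrt T\Big(m(v)-\frac1n\sum_iv(X_i)\Big),\qquad d_n=\max(L^{-1},\tau^{1/8})\to0 .$$

**Proposition 1.** *Fix $k\ge0$. Let $A_i$, $1\le i\le k$, be patches at boundary points $x_i$ at mutual distances at least $d_n$, with $R_i:=R(A_i)\ge cR$. Let $v$ vanish within $d_n$ of $\partial K$, with $\|v\|_1\le C$ and $\|v\|_\infty\le d_n^{-2}$. Then*
$$\log\mathbb E[e^{Y_n(v)};\text{ all }A_i\text{ empty}]=-\sum_i\frac T{R_i}+\sum_{i\ne j}\frac{T\,G(x_i,x_j)}{R_iR_j}+2\sum_i\frac{\sqrt T}{R_i}Gv(x_i)+\langle v,Gv\rangle+o(1).$$

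*Proof.* Put $\theta=T^{-1/2}$, so that $1/R=O(\theta)$ and $\theta=O(1/L)$. Let $W=1$ on the patches and $W=1-e^{-\tau\theta v}$ elsewhere. The expectation equals $e^{\sqrt Tm(v)}\Pi(W)$. Off the patches, $W/\tau=\theta v(1+o(\theta))$.

The function $\Phi$ solves (8) with $\sigma=W\Phi/\tau$ and $\lambda=\lambda_W=m(\sigma)$. Write $\sigma=\sigma_0+\sum_{i\ge1}\sigma_i$, where $\sigma_i=\sigma1_{A_i}\ge0$, and put $q_i=m(\sigma_i)$.

We first show that
$$\sup\Phi\le C,\qquad\|\sigma\|_1\le C\theta.\tag{10}$$
Suppose that $|\lambda|\le c_0$. Then
$$\|\sigma\|_1\le\lambda+2\|\sigma_0\|_1\le c_0+C\theta\sup\Phi,\qquad|G^\tau\sigma_0|\le C\theta\log L\,\sup\Phi .$$
Since $G^\tau\ge-C$, (9) gives $\sup\Phi\le C+o(1)\sup\Phi$, so $\sup\Phi\le C$. Now pair (9) with $g_{A_i}$, using $\tau\sigma_i\le\Phi$. This gives
$$R_iq_i=\langle g_{A_i},\tau\sigma_i+G^\tau\sigma_i\rangle\le C.$$
Thus (10) holds, and $|\lambda|\le C\theta$.

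The same reasoning applies to $tW$ for $0\le t\le1$. The function $t\mapsto\lambda_{tW}$ is continuous and vanishes at 0, so it never leaves $[-c_0,c_0]$. This proves (10) unconditionally.

By (9) and (10), $\Phi=1-G^\tau\sigma+o(\theta)$ uniformly. By Lemma 1(a) and the bound $|\nabla_xG|\le C/|x-y|$ from (1),
$$G^\tau(x,y)=G(x_i,y)+o(1)$$
for $x\in A_i$ and $y$ in another patch or in the support of $v$. Also $\int|G^\tau-G|(x,\cdot)\,|v|\,dm\le C\sqrt\tau\|v\|_\infty\to0$. Pairing with $g_{A_i}$ again, now with $\tau\sigma_i=\Phi$ on $A_i$, we obtain
$$R_iq_i=1-\sum_{j\ne i}q_jG(x_i,x_j)-G\sigma_0(x_i)+o(\theta).$$
On the support of $v$,
$$\Phi=1-\sum_jq_jG(x_j,\cdot)-G\sigma_0+o(\theta).$$

Both right sides are $1+O(\theta\log L)$. We may therefore replace $q_j$ by $1/R_j$ and $\sigma_0$ by $\theta v$ in them, at a cost $O(\theta^2\log^2L)=o(\theta)$. Summing $\lambda=m(\sigma_0)+\sum_iq_i$ gives
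$$\lambda=\theta m(v)+\sum_i\frac1{R_i}-\sum_{i\ne j}\frac{G(x_i,x_j)}{R_iR_j}-2\theta\sum_i\frac{Gv(x_i)}{R_i}-\theta^2\langle v,Gv\rangle+o(\theta^2).$$
Finally, $\|\Phi-1\|_2\to0$, $1-W\le1+o(1)$ and $T\tau\lambda^2=O(\tau)$. So (7) gives $\log\Pi(W)=-T\lambda+o(1)$. ∎

For nearby sets an upper bound suffices. For a probe $D$, let $U_D=\tau\sum_iu_D(X_i)$.

**Lemma 4.** *Take a bounded number of disjoint patches and probes. Give each set $E$ a charge $q_E=O(1/R)$, and each probe $D$ a weight $\alpha_D=O(1/R)$. Put $\lambda=\sum q_E$ and $\phi_0=1-\sum q_E\ell_E$. Suppose that*

(i) *$\phi_0\ge-C/L$ on $K$;*

(ii) *$\phi_0\ge\rho(A)q_A-C/L$ on each patch $A$;*

(iii) *$\phi_0\ge c$ and $\alpha_D\phi_0=q_D+O(1/T)$ on each probe $D$.*

*Then, for a constant $C'$,*
$$\mathbb E\Big[\exp\Big\{-\sum_D(\alpha_D+C'/T)U_D\Big\};\text{ all patches empty}\Big]\le C'e^{-T\lambda}.$$

*Proof.* Apply Lemma 3 to $\sigma=(1-\epsilon)\sum q_Eu_E$, where $\epsilon=C_1/L$. By Lemma 1(b),
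$$\phi=\epsilon+(1-\epsilon)\phi_0+O(1/L),$$
with a constant independent of $C_1$. For large $C_1$, (i) and (ii) give $\phi>0$ on $K$ and $\phi\ge\tau\sigma$ on the patches.

Let $W$ be 1 on the patches, $1-\exp\{-(\alpha_D+C'/T)\tau u_D\}$ on each probe $D$, and 0 elsewhere. By (3), $\tau u_D/R=O(w)$. Hence $W=\tau u_D(\alpha_D+C'/T+o(1/T))$ on $D$. For large $C'$, (iii) gives $W\phi\ge\tau\sigma$ there. Thus $\Pi(W)\le e^{-T(1-\epsilon)\lambda}$, and $T\epsilon\lambda=O(1)$. ∎

Put $\eta=(1-\beta^2)/4$ and $\chi=\beta^2+2\eta<1$. Define
$$R_{[r]}=R-\log(1/r),\qquad Z(s,r)=\exp\{\min(U_{D(s,r)},2T)/R_{[r]}\}.$$
Informally, $1/Z(s,r)$ is the chance that a patch at $s$ is empty, given the time spent at distance $r$ from it.

Let $A$ be a patch at $s$. We need two cases.

*Global case.* Here $r_0=1$ and $Z_0=e^{T/R}$. There are $k-1\ge0$ further patches, at distance at least a fixed $\delta$ from each other and from $s$. We require $r\le\delta/10$.

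*Local case.* Here $r_0\ge1/L$ and $Z_0=Z(s_0,r_0)$, where $|s-s_0|\le r_0$. There are no further patches, and $k=1$. We require $r\le r_0/2$.

Let $\mathcal A$ be the event that $A$ and any further patches are empty. For $J\ge1$ let
$$\mathcal G(s,r)=\{Z_0\le J(r_0/r)^\chi Z(s,r)\}.$$

**Proposition 2.** *In either case, suppose that $r\ge w$, that $R_{[r]}\ge cR$, and that all patches have mean waiting time $R+O(R/L)$. Then*
$$\mathbb E[Z_0;\mathcal A\setminus\mathcal G(s,r)]\le CJ^{-\eta}(r/r_0)^{\eta^2}e^{-(k-1)T/R}.\tag{11}$$
*If $A'$ is another such patch, disjoint from $A$, at $s'$ with $r/2<|s-s'|\le r$, then*
$$\mathbb E[Z_0^2;\mathcal A\cap\mathcal G(s,r),\ A'\text{ empty}]\le CJ(r_0/r)^\chi e^{-(k-1)T/R}.\tag{12}$$

*Proof.* Take the local case first. Write $D_0=D(s_0,r_0)$, $D_1=D(s,r)$, $Z_1=Z(s,r)$, $R_0=R_{[r_0]}$, $R_1=R_{[r]}$ and $\ell=\log(r_0/r)=R_0-R_1$. Up to $O(1)$,
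$$\ell_{D_0}=\min(\ell_A,\log(1/r_0)),\qquad\ell_{D_1}=\min(\ell_A,\log(1/r)).$$
By (5), $\rho(A)=R-L+O(R/L)$.

For (11), use the following charges and weights.

| Set | $A$ | $D_1$ | $D_0$ |
|---|---|---|---|
| Charge | $z_1/R_1$ | $\eta z_1/R_1$ | $-(1+\eta)z_0/R_0$ |
| Weight | | $\eta/R_1$ | $-(1+\eta)/R_0$ |

Here $z_1=z_0R_1/(R_0+\eta\ell)$, so that the total charge is
$$\lambda=-\frac{z_0\,\eta(1+\eta)\ell}{R_0(R_0+\eta\ell)},$$
and $z_0=1+o(1)$ is defined by $z_0=1-\lambda\log(1/r_0)$.

Up to $O(1/R)$, $\phi_0$ is a piecewise linear function of $\ell_A$. At $\ell_A=0,\ \log(1/r_0),\ \log(1/r),\ L$ its values are $1,\ z_0,\ z_1,\ z_1(R-L)/R_1$. Hence Lemma 4 applies.

Off $\mathcal G(s,r)$ we have $Z_1<Z_0$, and so $U_{D_1}<2T$. Because of this and the truncation in $Z_0$, the terms $C'/T$ cost only a constant factor. Thus
$$\mathbb E[Z_0^{1+\eta}Z_1^{-\eta};\mathcal A\setminus\mathcal G(s,r)]\le C\exp\{(\beta^2+o(1))\eta(1+\eta)\ell\}.$$
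On this event $(Z_0/Z_1)^\eta\ge J^\eta e^{\eta\chi\ell}$. Since $\eta\chi-\beta^2\eta(1+\eta)=(2-\beta^2)\eta^2>\eta^2$, (11) follows.

For (12), give $A$ and $A'$ the charge $1/R_0$. Give $D_0$ and $D_1$ the charge $-1/R_0$, with weights $-1/R_0$ and $-1/R_1$ respectively. Then $\lambda=0$. Since $\min(\ell_A,\ell_{A'})=\ell_{D_1}+O(1)$,
$$\phi_0=1-\frac{\max(\ell_A,\ell_{A'})-\ell_{D_0}}{R_0}+O(1/R).$$
Up to $O(1/R)$, this equals 1 on $D_0$ and $R_1/R_0$ on $D_1$, and its minimum $(R-L)/R_0$ is taken on $A\cup A'$. Lemma 4 gives $\mathbb E[Z_0Z_1;A,A'\text{ empty}]\le C$, which implies (12).

In the global case omit $D_0$. This increases $\lambda$ by $(1+\eta)/R$ in the first calculation and by $1/R$ in the second, which exactly pays for the now deterministic powers of $Z_0$. Give each further patch the charge $1/R$. Charges at distance at least $\delta/2$ from a point change $\phi_0$ there by $O(1/R)$, so (i)–(iii) still hold. The extra charge produces the factor $e^{-(k-1)T/R}$. ∎

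**Proposition 3.** *Let $s_j$ be equally spaced points of $\partial K$, whose number is of order $e^{T/R}$. Let $A_j$ be a patch at $s_j$ with $R(A_j)=R+O(R/L)$. Let $E_j\subset\{A_j\text{ empty}\}$ be events with $\mathbb P(E_j)\asymp e^{-T/R}$. Suppose that the measure with mass $\mathbb P(E_j)$ at $s_j$ converges weakly to $\zeta(s)\,ds$. Suppose also that, for each $k\ge1$ and $\delta>0$, uniformly over $\delta$-separated $s_{j_1},\dots,s_{j_k}$:*

(a) *for each continuous $v$ with compact support in the interior of $K$,*
$$\mathbb E[e^{Y_n(v)};E_{j_1}\cap\dots\cap E_{j_k}]\sim e^{\mathcal I(s_{j_1},\dots,s_{j_k};v)}\prod_i\mathbb P(E_{j_i});$$

(b) *for each $C_0$, the conditional probability given $E_{j_1}\cap\dots\cap E_{j_k}$ that some $E_j$ with $0<|s_j-s_{j_1}|\le C_0w$ occurs tends to 0.*

*Then $\mathbb P\{\text{no }E_j\text{ occurs}\}\to\mathbb E\exp\{-M_\beta(\zeta)\}$.*

*Proof.* Let $\xi_n$ be the point process of those $s_j$ for which $E_j$ occurs. Let $\mathbb P'$ denote the conditional probability in (b). Choose $C_0$ so that patches more than $C_0w$ apart are disjoint.

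Group the $s_j$ beyond this distance from $s_{j_1}$ into shells $r/2<|s_j-s_{j_1}|\le r$, with $r$ dyadic. A non-void shell contains $O(re^{T/R})$ points. It also has $\log(1/r)\le T/R+O(1)=(\beta^2+o(1))R$, so $R_{[r]}\ge cR$. The global case of Proposition 2, with $J=1$, bounds the $\mathbb P'$-probability that $\xi_n$ meets the shell by $C(r^{\eta^2}+r^{1-\chi})$. Summing over shells and using (b),
$$\lim_{r\to0}\limsup_n\ \sup\ \mathbb P'\{\xi_n\text{ has another point within }r\text{ of }s_{j_1}\}=0,\tag{13}$$
where the supremum is over $\delta$-separated $k$-tuples.

By (a) with $k+1$ points, the $\mathbb P'$-mean number of points at distance more than $r$ from all the $s_{j_i}$ is bounded for fixed $r$. Together with (13), this shows that $\xi_n(\partial K)$ is uniformly tight under the laws $\mathbb P'$. Consequently $\prod_i\xi_n(f_i)$ is uniformly integrable whenever $f_1,\dots,f_k\ge0$ are continuous with disjoint supports.

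Let $\mathcal V$ be a countable rational vector space of functions $v$ as in (a), dense in $L^2$. The variables $Y(v)$, $v\in\mathcal V$, generate the Gaussian space of $Y$, and so determine $M_\beta$. By Proposition 1 with $k=0$, $(Y_n(v))_{v\in\mathcal V}$ converges in law to $(Y(v))_{v\in\mathcal V}$. Since $\mathbb E\xi_n(\partial K)$ is bounded, we may take a joint subsequential limit $(\xi,Y)$. By (13) with $k=1$, $\xi$ is simple.

By (a) and (2), for every real $t$,
$$\mathbb E\Big[e^{tY_n(v)}\prod_i\xi_n(f_i)\Big]\to\mathbb E\Big[e^{tY(v)}\prod_iM_\beta(\zeta f_i)\Big].$$
These are Laplace transforms of finite measures on $\mathbb R$, so the convergence also holds for imaginary $t$. Uniform integrability then gives
$$\mathbb E\Big[\prod_i\xi(f_i)\,\Big|\,Y\Big]=\prod_iM_\beta(\zeta f_i).$$
As $\xi$ is simple and $M_\beta$ has no atoms, the conditional factorial moment measures of $\xi$ are $(\zeta M_\beta)^{\otimes k}$. A Poisson law is determined by its moments. Hence, given $Y$, $\xi(\partial K)$ is Poisson with mean $M_\beta(\zeta)$. ∎

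*Completion of the proof of Theorem 1.* Take $w=(\log n/n)^{1/3}$ and $T/R=\log(L/w)$. Then (3) holds. Let $h(s)=a_n(s)x+b_n(s)$ and $A=A(s,h(s))$. By Lemma 1(c), $\tilde w\sim w_n(s)$, $\rho(A)\sim(1-\beta^2)R$, and
$$\frac{\rho(A)}T=\frac1{\mu_n(s)}-\frac{x+o(1)}{\nu_n(s)^2}.$$
Hence (6) gives
$$T/R(A(s,h(s)))=\nu_n(s)+x+o(1).\tag{14}$$
This calculation is uniform for $x=O(\log L)$. We now fix $x$.

Use tangential and normal coordinates $(y_1,y_2)$ at $\boldsymbol c(s)$. Since $h'=O(w^2)$, Taylor expansion shows that, for $t=O(w)$, the cap at $s+t$ is cut off by the line
$$y_2=h(s)+\kappa(s)\,t\,(y_1-t/2)+O(|t|w^2),\qquad y_1=O(w).\tag{15}$$

Fix a small $\epsilon>0$ and take a grid $s_j$ of mesh $t_n\sim\epsilon w/L$. Put $A_j=A(s_j,h(s_j))$ and
$$E_j=\{A_j\text{ empty},\ A_{j-1}\text{ not empty}\}.$$
Integrating (15) over the region above $y_2=\kappa y_1^2/2+O(w^3)$ gives
$$m(A_{j-1}\setminus A_j)\sim\frac{3t_n}{4w_n(s_j)}\,m(A_j),\tag{16}$$
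$$m(A_j\cup A_{j'})\ge(1+c|s_j-s_{j'}|/w)\,m(A_j)\qquad(|s_j-s_{j'}|\le C_0w),\tag{17}$$
$$m(A_{j'-1}\setminus(A_j\cup A_{j'}))=O(t_n^3)\qquad(1\le j'-j=O(1)).\tag{18}$$

If $A\subset\tilde A$ are patches with $m(\tilde A)\sim m(A)$, Lemma 1(b) gives
$$\langle u_{\tilde A},Gu_{\tilde A}\rangle-\langle u_A,Gu_A\rangle=\langle u_{\tilde A}-u_A,G(u_{\tilde A}+u_A)\rangle\to0.$$
For such enlargements only the term $\rho$ in (6) matters. So (16) yields
$$\frac T{R(A_j\cup A_{j-1})}-\frac T{R(A_j)}=\epsilon_j+o(1),\qquad\epsilon_j:=t_ne^{\nu_n(s_j)}\asymp\epsilon .$$

Write $1_{E_j}=1\{A_j\text{ empty}\}-1\{A_j\cup A_{j-1}\text{ empty}\}$. Expand products of these indicators and apply Proposition 1 to each term. As $\epsilon_j$ is bounded below, this proves condition (a) of Proposition 3, with
$$\mathbb P(E_j)\sim t_ne^{-x}(1-e^{-\epsilon_j})/\epsilon_j .$$
The limiting density therefore exists, and $\zeta=e^{-x}(1+O(\epsilon))$.

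We check condition (b). For $j<j'$, the event $E_j\cap E_{j'}$ requires $A_j\cup A_{j'}$ to be empty and $A_j\cup A_{j'}\cup A_{j'-1}$ not to be. If $j'-j$ is bounded, (18) and (6) show that $T/R(\cdot)$ differs by $o(1)$ between these two patches. By Proposition 1, such a pair has conditional probability $o(1)$.

For any pair within $C_0w$, (17) and (5) give
$$T/R(A_j\cup A_{j'})\ge T/R+c\epsilon|j-j'|-C.$$
The conditional probability is then at most $C_\epsilon e^{-c\epsilon|j-j'|}$, which is summable. This proves (b).

If no $E_j$ occurs, then either no $A_j$ is empty or all are, and the latter has probability $o(1)$. Proposition 3 gives
$$\mathbb P\{\text{no }A_j\text{ is empty}\}\to\mathbb E\exp\{-M_\beta(\zeta)\}.$$
This bounds the upper limit in Theorem 1. By (15), each cap $A(s,h(s))$ contains the nearest grid cap formed with $x-C\epsilon$ in place of $x$, which gives the corresponding bound for the lower limit. Letting $\epsilon\to0$ finishes the proof. ∎

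## 5. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Fix $y\in\mathbb R$ and put
$$x_n=\beta y\sqrt{\log\log n}-\tfrac12(1+\beta_n^2)\log\log n,\qquad h=a_n(s_1^*)x_n+b_n(s_1^*).$$
We must show that $\mathbb P\{\Delta_n\le h\}\to(1-\Psi(y))^k$, where $\Psi$ is the standard normal tail.

Take $w=(\log n/n)^{1/3}$ and $T/R=\log(L/w)+x_n$. Then (3) holds, $R-L\ge cR$, and $T/R^2=\beta_n^2+O(\log L/L)$. Put
$$r_*=L^{-1/2},\qquad r_+=r_*\log L,\qquad\varsigma=\sqrt{\log L}.$$
Let $d(s)$ be the distance from $s$ to the nearest $s_i^*$. By (14), (5), Lemma 1(c) and non-degeneracy,
$$cLd(s)^2-C\le T/R(A(s,h))-T/R\le CLd(s)^2+C.\tag{19}$$
The same holds for heights $h(1+O(1/L))$.

Consider a probe $D=D(s_0,r)$ with $\log(r/r_*)=O(\log\log L)$. Put $N_D=Y_n(u_D)/\varsigma$ and $\tilde Z_D=\exp(U_D/R_{[r]})$. Since $U_D=T-\sqrt T\,Y_n(u_D)$,
$$\log\tilde Z_D=\log(r_*L/w)+\beta\varsigma\big(y-(1+o(1))N_D+o(1)\big),\tag{20}$$
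with deterministic error terms.

Let $A$ be a patch within $O(r)$ of $s_0$, with $cR\le R(A)\le R+O(R/L)$. Apply Proposition 1 with $v=-(\sqrt T/R_{[r]})u_D$. Both $Gu_D$ on $A$ and $\langle u_D,Gu_D\rangle$ equal $\log(1/r)+O(1)$. We obtain
$$\mathbb E[\tilde Z_D;A\text{ empty}]\le Ce^{T/R-T/R(A)},\tag{21}$$
and the left side is of exact order 1 when $R(A)=R+O(R/L)$.

Let $\mathcal E_i$ be the event that $\delta_n(s)>h$ for some $s$ within $r_+$ of $s_i^*$, and let $N_{n,i}=N_{D(s_i^*,r_+)}$. By Proposition 1 with no patches, the $N_{n,i}$ converge jointly to independent standard normal variables.

*Upper bound.* Take a grid of mesh of order $w/L$. By (15), an empty cap of height $h$ contains a neighbouring grid cap of height $h(1-C/L)$. By (19) and Proposition 1,
$$\mathbb P\{\Delta_n>h,\text{ no }\mathcal E_i\text{ occurs}\}\le Ce^{-x_n-c\log^2L}\to0.$$
There are $O(r_+L/w)$ grid caps near $s_i^*$. By (19)–(21), for each $\epsilon>0$,
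$$\mathbb P(\mathcal E_i\cap\{N_{n,i}\le y-\epsilon\})\le C(\log L)\,e^{-\beta\epsilon\varsigma/2}\to0.\tag{22}$$

*Lower bound.* We show that $\liminf\mathbb P(\mathcal E_i)\ge\Psi(y)$. Fix $\epsilon>0$, $J\ge1$ and a large integer $p$, and put $r_0=r_*/p^2$. For $0\le b<p$, let block $b$ consist of $\mathcal N\asymp r_0L/w$ equally spaced points, of mesh of order $w/L$, within $r_0/4$ of $s_i^*+br_*/p$. Let $D_b=D(s_i^*+br_*/p,r_0)$.

For $s_j$ in block $b$, put $A_j=A(s_j,h)$ and $\pi_j=\mathbb E[\tilde Z_{D_b};A_j\text{ empty}]\asymp1$. Define
$$V_j=\pi_j^{-1}\tilde Z_{D_b}1\{A_j\text{ empty}\}.$$
Let $\mathcal G_j$ be the intersection of the events $\mathcal G(s_j,r)$ of the local case, based on $D_b$, over $r=r_0/2,r_0/4,\dots$ with $r\ge w$. Put
$$S_b=\frac1{\mathcal N}\sum_{j\in b}V_j1_{\mathcal G_j}1\{N_{D_b}\ge y+\epsilon\},\qquad S=\frac1p\sum_bS_b .$$
By (20), on $\{N_{D_b}\ge y+\epsilon\}$ we have $\tilde Z_{D_b}\le\mathcal N$. In particular $U_{D_b}<2T$ there, so $\tilde Z_{D_b}$ is the variable $Z_0$ of Proposition 2.

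Add $(t/\varsigma)u_{D_b}$ to $v$ in Proposition 1. The terms linear in $t$ cancel up to $O(1/\varsigma)$, and the quadratic term tends to $t^2/2$. Hence $N_{D_b}$ is asymptotically standard normal under $V_j\,d\mathbb P$. The same holds under the normalized measure $V_jV_{j'}\,d\mathbb P$, for $j'$ in another block $b'$.

For such a pair, with $x_j=\boldsymbol c(s_j)$, Proposition 1 also gives
$$\log\mathbb EV_jV_{j'}=2\beta_n^2\big[G(x_j,x_{j'})-Gu_{D_b}(x_{j'})-Gu_{D_{b'}}(x_j)+\langle u_{D_b},Gu_{D_{b'}}\rangle\big]+o(1).$$
The bracket is $O(1/p)$, because $|\nabla_xG|\le C/|x-y|$. Using (11) for the first moment, we get
$$\mathbb ES\ge\Psi(y+\epsilon)-CJ^{-\eta}-o(1),\qquad\mathbb ES_bS_{b'}\le e^{C/p}\Psi(y+\epsilon)+o(1).$$

Within one block, the pairs more than $C_0w$ apart contribute at most $CJ$ to $\mathbb ES_b^2$, by (12) and $\chi<1$. For each remaining pair, including $j=j'$, bound one factor $\tilde Z_{D_b}$ by $\mathcal N$ and apply (21) to $A_j\cup A_{j'}$. By (17) and (5), these pairs contribute at most
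$$C\mathcal N^{-1}\sum_{j,j'}e^{-c|j-j'|}\le C.$$
None of these constants depends on $p$ or $J$. Since $\{S>0\}\subset\mathcal E_i$, the Cauchy–Schwarz inequality gives, for large $J$,
$$\liminf\mathbb P(\mathcal E_i)\ge\frac{(\Psi(y+\epsilon)-CJ^{-\eta})^2}{e^{C/p}\Psi(y+\epsilon)+CJ/p}.$$
Let $p\to\infty$, then $J\to\infty$, then $\epsilon\to0$. This proves the lower bound.

Together with (22), it shows that $\mathcal E_i$ and $\{N_{n,i}>y\}$ differ by an event of probability $o(1)$. The theorem follows. ∎

*Proof of Theorem 3.* Fix any $\beta\in(0,1)$ and let $n_0=\lceil e^{3\beta\sqrt T}\rceil\le n$. Keep only every $\lfloor n/n_0\rfloor$-th fix. Between $n_0$ and $2n_0$ fixes remain, over a time asymptotic to $T$. Theorem 1 applies to them, so
$$\Delta_n\le e^{-(2\beta-o(1))\sqrt T}$$
with probability tending to 1.

For the reverse bound take $R=L=\sqrt T/\beta$ and $w=e^{-L}$. Inserting further fixes can only decrease $\Delta_n$, so we may subdivide $\tau$ until $\tau\le w^3$. Then (3) holds, and by (5) the caps of height $w^2$ have mean waiting time $R+O(1)$.

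For fixed $J$, take $\lfloor Je^{T/R}\rfloor$ equally spaced caps $A_j$ of this height, and put $E_j=\{A_j\text{ empty}\}$. Proposition 1 gives $\mathbb P(E_j)\asymp e^{-T/R}$ and condition (a) of Proposition 3. Condition (b) is vacuous, because the spacing is of order $w^{\beta^2}\gg w$.

Every subsequence has a further subsequence with a limiting density $\zeta\ge cJ$, where $c$ does not depend on $J$. Therefore
$$\limsup\mathbb P\{\Delta_n\le e^{-2\sqrt T/\beta}\}\le\mathbb E\exp\{-cJM_\beta(\partial K)\}.$$
The right side tends to 0 as $J\to\infty$. Letting $\beta\uparrow1$ in the two bounds completes the proof. ∎
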